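\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calL}{{\cal L}}
\newcommand{\calV}{{\cal V}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\calZ}{{\cal Z}}

\begin{document}
\title{A Short Proof of the Converse Theorem for\\
Finite-State Encryption Under Maximal Leakage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Merhav showed that for an information lossless encrypter with a fixed number
of states, the key rate spent on an individual sequence plus the normalized
maximal leakage is at least the normalized Lempel-Ziv complexity of that
sequence, up to a vanishing term. We give a short, self-contained proof, with
slightly smaller redundancy terms. The key lengths are shown to obey a Kraft
inequality whose right-hand side is set by the leakage, and the theorem then
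follows from one application of the inequality of arithmetic and geometric
means.
\end{abstract}

\section{Introduction}
\label{intro}

The individual-sequence approach of Ziv and Lempel \cite{ZL78} makes no
statistical assumption about the data and limits the memory of the encoder
instead. Merhav \cite{M13} applied it to Shannon's cipher system
\cite{Shannon49}, and found that the asymptotic key rate needed for perfect
secrecy by information lossless finite-state encrypters equals the
finite-state compressibility of the plaintext. In \cite{M25}, he allowed the
secrecy to be imperfect, as measured by the maximal leakage of Issa, Wagner and
Kamath \cite{IWK20}. The central result there is a converse theorem
\cite[Theorem 1]{M25}: for an information lossless encrypter with a fixed
number of states and a plaintext of length $n$, the sum of the key rate and the
normalized leakage is at least the normalized Lempel-Ziv (LZ) complexity minus
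$O(\log\log n/\log n)$.

The proof in \cite{M25}, which is the only one known to us, has two parts. The
first sorts the plaintexts by the joint type of symbols and states, relates
types to the ciphertexts they can produce, and bounds the leakage in terms of
the size of a type class. The second bounds this size from below by permuting
LZ phrases. That step requires estimating a product of factorials, passing to
the joint entropy of three auxiliary random variables, and invoking a
maximum-entropy lemma.

The proof given here needs no types, permutations or entropies. It starts from
the observation that \emph{key lengths behave like codeword lengths}: over the
plaintexts of a given length and final state, their Kraft sum is at most twice
the exponentiated leakage. When the states at the phrase boundaries are fixed
too, the Kraft sum factors over the phrases, and the inequality of arithmetic
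and geometric means (AM-GM) finishes the argument.

Several ingredients come from earlier work. Running the encrypter on the
all-zero key is an idea of \cite{M25}. Kraft inequalities for the \emph{output}
lengths of finite-state compressors appear in \cite[Lemma 2]{ZL78} and, in
matrix form, in \cite{M26}. Grouping distinct phrases by their lengths and
states is the idea behind Ziv's inequality \cite[Lemma 13.5.5]{CT06},
\cite{PWZ92}, and it is used in \cite{M25} as well. Weighting phrases according
to their lengths is familiar from the analysis of grammar-based codes
\cite{KY00}, \cite{G18}. What we add is the Kraft inequality linking key
lengths to leakage, and the direct route from it to the converse theorem. No
result of these works is assumed in the proof.

The paper is organized as follows. Section \ref{setup} sets up the notation and
the model. Section \ref{main} states the theorem and compares it with that of
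\cite{M25}. Section \ref{proof} contains the proof, and the appendix gives the
routine estimate of the redundancy term.

\section{Notation, Background and Problem Formulation}
\label{setup}

\subsection{Notation Conventions}

The plaintext $x^n=(x_1,\ldots,x_n)$ is a deterministic string over a finite
alphabet $\calX$ of size $\alpha\ge 2$.\footnote{For $\alpha=1$, the only
plaintext has $O(\sqrt{n})$ LZ phrases, so the converse theorem of \cite{M25}
is trivial.} The letters $v$ and $w$ denote strings over $\calX$, juxtaposition
denotes concatenation, and $0^m$ is the string of $m$ zeros. We write $\log$
for the base 2 logarithm, $\ln$ for the natural one, and $[u]_+$ for
$\max\{u,0\}$.

\subsection{Background}

\subsubsection{Maximal Leakage}

Let $P(y|v)$ be the probability of the ciphertext $y$ when the plaintext is
$v\in\calX^n$. Following \cite{IWK20} and \cite{M25}, the maximal leakage is
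\begin{equation}
\label{leak}
\calL_n\dfn\log\sum_y\max_{v\in\calX^n}P(y|v).
\end{equation}
This is the quantity denoted $\calL(x^n\to Y^n)$ in \cite{M25}. It is
non-negative, because $\sum_yP(y|v)=1$ for each $v$.

\subsubsection{Lempel-Ziv Parsing}

The incremental parsing of \cite{ZL78} cuts $x^n$ from left to right into
phrases, closing each phrase as soon as it differs from all earlier ones. Any
remainder forms a last phrase. With $c(x^n)$ denoting the number of phrases,
the normalized LZ complexity is
\begin{equation}
\rho_{\rm LZ}(x^n)\dfn\frac{c(x^n)\log c(x^n)}{n}.
\end{equation}
We use only the fact that the phrases are non-empty and, apart from the last
one, distinct.

\subsection{Problem Formulation}

The model is that of \cite{M13} and \cite{M25}. An encrypter
$E=(\calX,\calY,\calZ,f,g,\Delta)$ has a finite output set $\calY$, a finite
state set $\calZ$, and a fixed initial state $z_1=z_\star$. It has access to a
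stream of independent fair key bits. At time $i$, it reads $x_i$, takes the
string $k_i$ of the next $\Delta(z_i,x_i)\in\{0,1,2,\ldots\}$ key bits, and
computes
\begin{equation}
y_i=f(z_i,x_i,k_i),\qquad z_{i+1}=g(z_i,x_i).
\end{equation}
The ciphertext is $y=(y_1,\ldots,y_n)$.

When a string $v$ is read starting from state $z$, we write $g(z,v)$ for the
final state and $\Delta(z,v)$ for the number of key bits consumed. Neither
depends on the key, and
\begin{equation}
\label{add}
\Delta(z,vw)=\Delta(z,v)+\Delta(g(z,v),w).
\end{equation}
We write $f(z,v,k)$ for the output when the consumed key bits form the string
$k\in\{0,1\}^{\Delta(z,v)}$. The key length of a plaintext and its key rate are
\begin{equation}
m(x^n)\dfn\Delta(z_\star,x^n),\qquad \sigma_E(x^n)\dfn\frac{m(x^n)}{n}.
\end{equation}
The encrypter is \emph{information lossless} (IL) if, for all sufficiently
large $n$, a string $v\in\calX^n$ is always determined by the quadruple
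$(z,k,f(z,v,k),g(z,v))$. As in \cite[Section 4]{M25}, the key $k$ enters here
as a single binary string.

\medskip\noindent
{\bf Remark 1.} An IL encrypter has this property for every $n$. Indeed,
suppose that two different strings of equal length share a quadruple. Both runs
end in the same state, so appending a common suffix, encrypted with common
further key bits, produces such a pair of every greater length.

\section{Main Result}
\label{main}

\noindent
{\bf Theorem 1.} Let $E$ be an IL encrypter with at most $s$ states. For every
$n\ge 1$ and every $x^n\in\calX^n$, with $c=c(x^n)$,
\begin{equation}
\label{pointwise}
\calL_n+n\sigma_E(x^n)\ \ge\ c\log c-c\log\left[e\left(1+\frac{s^2n}{c}\right)\right]-1.
\end{equation}
Consequently,
\begin{equation}
\label{uniform}
\frac{\calL_n}{n}\ \ge\ \left[\max_{x^n\in\calX^n}
\{\rho_{\rm LZ}(x^n)-\sigma_E(x^n)\}-\delta_s(n)-\frac{1}{n}\right]_+,
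\end{equation}
where, for fixed $s$ and $\alpha$,
\begin{equation}
\label{delta}
\delta_s(n)\dfn\max_{x^n\in\calX^n}\frac{c(x^n)}{n}
\log\left[e\left(1+\frac{s^2n}{c(x^n)}\right)\right]
=O\left(\frac{\log\log n}{\log n}\right).
\end{equation}
In particular, if $\calL_n\le n\lambda$, then
$\sigma_E(x^n)\ge\rho_{\rm LZ}(x^n)-\lambda-\delta_s(n)-1/n$ for every
$x^n\in\calX^n$.

\medskip\noindent
{\em Discussion.}

\medskip\noindent
1. Theorem 1 implies both forms of \cite[Theorem 1]{M25}. In place of our term
$1/n$, that theorem subtracts
\[
\frac{(\alpha s-1)\log(n+1)}{n}+\frac{\log s}{n},
\]
which is at least $1/n$. The improvement affects only lower-order terms.

\medskip\noindent
2. The implication also holds with the explicit expression given for
$\delta_s(n)$ in \cite[eq.\ (A.4)]{M25}. Since
$1+s^2n/c\le(s^2n/c)(1+c/n)\le(s^2n/c)e^{c/n}$, every plaintext satisfies
\[
\frac{c}{n}\log\left[e\left(1+\frac{s^2n}{c}\right)\right]\le
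\frac{c}{n}\log\frac{n}{c}+\left(\frac{c}{n}\right)^2\log e+\frac{c}{n}\log(s^2e),
\]
and the right-hand side is that expression.

\medskip\noindent
3. Leakage and losslessness enter the proof only through the Kraft inequality
(\ref{kraft}) below. It can be read as a version, for variable key lengths and
imperfect secrecy, of Shannon's observation \cite{Shannon49} that a perfect
cipher needs at least as many keys as messages.

\section{Proof of Theorem 1}
\label{proof}

\noindent
{\em A Kraft inequality for key lengths.} We first show that for every state
$z$,
\begin{equation}
\label{kraft}
\sum_{v\in\calX^n:\ g(z_\star,v)=z}2^{-m(v)}\ \le\ 2^{\calL_n+1}.
\end{equation}
Let $\calV_y$ consist of those $v$ in the sum that the all-zero key encrypts to
$y$, that is, $f(z_\star,v,0^{m(v)})=y$. The members of $\calV_y$ have distinct
key lengths, since two with the same key length would share a quadruple,
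contrary to the IL property (see Remark 1). Hence, if $\calV_y$ is non-empty
and $v_0$ is its member with the shortest key,
\[
\sum_{v\in\calV_y}2^{-m(v)}\ \le\ 2^{-m(v_0)}\left(1+\frac12+\frac14+\cdots\right)
\ \le\ 2P(y|v_0)\ \le\ 2\max_{v\in\calX^n}P(y|v).
\]
The middle inequality holds because the first $m(v_0)$ key bits are all zero
with probability $2^{-m(v_0)}$, and in that event $v_0$ is encrypted to $y$.
Summing over $y$ gives (\ref{kraft}).

\medskip\noindent
{\em Factoring over the phrases.} Let $x^n=w_1w_2\cdots w_c$ be the incremental
parsing, let $\ell_j$ be the length of $w_j$, and let $q_0=z_\star$ and
$q_j=g(q_{j-1},w_j)$ be the states at the phrase boundaries. Define
\[
\calA_j\dfn\{v\in\calX^{\ell_j}:\ g(q_{j-1},v)=q_j\},\qquad
a_j\dfn\sum_{v\in\calA_j}2^{-\Delta(q_{j-1},v)},\qquad
p_j\dfn\frac{2^{-\Delta(q_{j-1},w_j)}}{a_j}.
\]
Since $w_j\in\calA_j$, the number $p_j\in(0,1]$ is the share of $w_j$ in the
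sum $a_j$.

The concatenations $v_1\cdots v_c$ with $v_j\in\calA_j$ are distinct members of
$\calX^n$, and each drives the encrypter through the boundary states
$q_0,\ldots,q_c$. By (\ref{add}), expanding the product $a_1\cdots a_c$ gives
the sum of $2^{-m(v_1\cdots v_c)}$ over these concatenations. This is part of
the sum (\ref{kraft}) for $z=q_c$, and therefore
\begin{equation}
\label{product}
\prod_{j=1}^cp_j=\frac{2^{-m(x^n)}}{a_1\cdots a_c}\ \ge\ 2^{-m(x^n)-\calL_n-1}.
\end{equation}

\medskip\noindent
{\em Applying AM-GM.} The sum defining $a_j$ depends on $j$ only through the
triple $(\ell_j,q_{j-1},q_j)$. Among $w_1,\ldots,w_{c-1}$, the phrases with a
common triple are distinct, so they index different terms of the same sum, and
their shares $p_j$ add up to at most 1. There are at most $s^2$ triples for
each length. Bounding the term of the last phrase by 1, we get
\begin{equation}
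\label{sum}
\sum_{j=1}^cp_je^{-\ell_jc/n}\ \le\ 1+s^2\sum_{\ell=1}^\infty e^{-\ell c/n}
\ =\ 1+\frac{s^2}{e^{c/n}-1}\ \le\ 1+\frac{s^2n}{c}.
\end{equation}
Now,
\[
e^{-c}\,2^{-m(x^n)-\calL_n-1}
\ \stackrel{\rm(a)}{\le}\ \prod_{j=1}^c\left(p_je^{-\ell_jc/n}\right)
\ \stackrel{\rm(b)}{\le}\ \left(\frac{1+s^2n/c}{c}\right)^c,
\]
where (a) follows from (\ref{product}) and $\sum_j\ell_j=n$, and (b) from AM-GM
and (\ref{sum}). Taking logarithms gives (\ref{pointwise}). Dividing by $n$,
maximizing over $x^n$, and using $\calL_n\ge0$ gives (\ref{uniform}). Together
with the estimate of $\delta_s(n)$ in the appendix, this proves Theorem 1.
\hfill$\Box$

\section*{Appendix -- Proof of the Estimate in Eq.\ (\ref{delta})}

We include the standard bound on the number of phrases (cf.\
\cite[Lemma 13.5.3]{CT06}). Let $n\ge2$ and $r=(\log n)/(2\log\alpha)$. There
are at most $2\alpha^r=2\sqrt{n}$ non-empty strings of length at most $r$, and
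at most $n/r$ phrases are longer than $r$. Only the last phrase can repeat an
earlier one, so
\[
\frac{c(x^n)}{n}\ \le\ \gamma_n\dfn\frac{1+2\sqrt{n}}{n}+\frac{2\log\alpha}{\log n}.
\]
The function $u\mapsto u\ln[e(1+s^2/u)]$ is increasing for $u>0$, as its
derivative is $\ln(1+s^2/u)+u/(u+s^2)$. Since $1/\gamma_n\le\log n$, it follows
that
\[
\delta_s(n)\ \le\ \gamma_n\log\left[e(1+s^2\log n)\right]
=O\left(\frac{\log\log n}{\log n}\right).
\]

\begin{thebibliography}{99}

\bibitem{ZL78}
J.~Ziv and A.~Lempel, ``Compression of individual sequences via variable-rate
coding,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~24, no.~5, pp.~530--536,
1978.

\bibitem{M13}
N.~Merhav, ``Perfectly secure encryption of individual sequences,''
{\em IEEE Trans.\ Inform.\ Theory}, vol.~59, no.~3, pp.~1302--1310, 2013;
arXiv:1112.2262.

\bibitem{Shannon49}
C.~E.~Shannon, ``Communication theory of secrecy systems,''
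{\em Bell Syst.\ Tech.\ J.}, vol.~28, no.~4, pp.~656--715, 1949.

\bibitem{M25}
N.~Merhav, ``Universal encryption of individual sequences under maximal
leakage,'' arXiv:2504.21321, 2025.

\bibitem{IWK20}
I.~Issa, A.~B.~Wagner, and S.~Kamath, ``An operational approach to information
leakage,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~66, no.~3, pp.~1625--1657,
2020; arXiv:1807.07878.

\bibitem{M26}
N.~Merhav, ``Generalized forms of the Kraft inequality for finite-state
encoders,'' arXiv:2601.16594, 2026.

\bibitem{CT06}
T.~M.~Cover and J.~A.~Thomas, {\em Elements of Information Theory}, 2nd ed.,
Wiley, 2006.

\bibitem{PWZ92}
E.~Plotnik, M.~J.~Weinberger, and J.~Ziv, ``Upper bounds on the probability of
sequences emitted by finite-state sources and on the redundancy of the
Lempel-Ziv algorithm,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~38, no.~1,
pp.~66--72, 1992.

\bibitem{KY00}
J.~C.~Kieffer and E.-h.~Yang, ``Grammar-based codes: a new class of universal
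lossless source codes,'' {\em IEEE Trans.\ Inform.\ Theory}, vol.~46, no.~3,
pp.~737--754, 2000.

\bibitem{G18}
M.~Ga\'nczorz, ``Entropy bounds for grammar compression,'' arXiv:1804.08547,
2018.

\end{thebibliography}
\end{document}
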